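\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\cf}{\textit{cf}}
\newcommand{\cfo}{\textit{cf1.5}}
\newcommand{\stgo}{\textit{stg1.5}}
\newcommand{\res}[1]{{\restriction}_{#1}}

\begin{document}

\title{A short proof of finitary existence and directionality for the
cf1.5 and stg1.5 semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of finitary existence and directionality}
\institute{}
\maketitle

\begin{abstract}
The semantics \cfo{} and \stgo{} evaluate an argumentation framework on each
of its strongly connected components, and they remain well-defined when the
framework is infinite. Andrews and San Mauro, who introduced them, proved that
on finitary frameworks, where each argument has finitely many attackers, both
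semantics always yield an extension and satisfy directionality. Their proof
applies compactness to three different propositional theories.

We give a short proof of this result for finitary frameworks of any
cardinality. We maximize the range of a conflict-free set lexicographically on
each finite set of arguments, and take one limit. This yields a \stgo{}
extension, which is also a \cfo{} extension. Directionality then follows from
existence by deleting arguments.
\end{abstract}

\section{Introduction}

Abstract argumentation studies which positions can be held in the presence of
conflicting information. In Dung's model \cite{Dung}, the conflicts form a
directed graph, called an \emph{argumentation framework} (AF), and a
\emph{semantics} selects the sets of vertices that may be accepted together.
Many semantics follow the decomposition of the graph into \emph{strongly
connected components} (SCCs) \cite{BGG}, among them \textit{cf2} \cite{BG03}
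and \textit{stg2} \cite{DG}. One reason to do so is \emph{directionality}
\cite{BG07}: the verdict on a part of the graph that receives no attacks from
outside should not depend on the rest.

On infinite AFs, the recursion defining \textit{cf2} and \textit{stg2} need not
terminate, as Baumann and Spanring observed \cite{BS17}. Andrews and San Mauro
\cite{ASM} therefore introduced the variants \cfo{} and \stgo{}, which decompose
the graph only once. They showed that these can fail to be directional on
arbitrary AFs. Their main positive result is that on \emph{finitary} AFs, in
which each argument has finitely many attackers, both semantics admit
extensions and are directional \cite[Theorems 4--6]{ASM}. Their proof, the only
earlier one known to us, constructs a special well-ordering of the arguments
and then three propositional theories: one for existence under each semantics,
and one for directionality of \stgo{}. Each theory is shown to be finitely
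satisfiable by a construction that runs through the components. Directionality
of \cfo{} is handled by a fourth argument.

In this paper, we derive the whole result from one construction. We order the
arguments so that each component comes after the components attacking it. For
each finite set of arguments, we choose a conflict-free set whose range is
lexicographically largest on that set. An exchange argument shows that a limit
of these choices is a \stgo{} extension (Theorem~\ref{thm:existence}), and hence
a \cfo{} extension (Corollary~\ref{cor:existence}). Finitary directionality of
both semantics then follows by applying existence to a sub-framework
(Theorem~\ref{thm:directionality}).

Several ingredients come from earlier work. Lexicographically maximal ranges
within a component are used in \cite[Appendix D]{ASM}. Extensions of maximal
range in finitary AFs were obtained, without regard to components, by Weydert
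\cite{Weydert} using first-order logic, by Baumann and Spanring \cite{BS15}
using transfinite induction, and by Tan, Zhu, and Zhang \cite{TZZ} using limits
along ultrafilters. Our limit is given by Rado's selection principle
\cite{Rado}. Passing to a smaller framework after fixing an extension of an
unattacked part is the idea behind splitting \cite{Baumann}, and it is used for
\cfo{} in \cite{ASM}. Our simplification rests on two changes. First, a single
lexicographic order runs across all components, so a maximum over a finite
family replaces both the propositional encodings and the constructions through
the components. Second, we choose the smaller framework so that no remaining
component outside the unattacked part is altered.

\section{Background}

\subsection{Logic background}

We work in ZFC. We use the fact that every partial order extends to a linear
order \cite{Szpilrajn}, and the following form of compactness. The short proof
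is Gottschalk's \cite{Gottschalk}.

\begin{lemma}[Rado \cite{Rado}]\label{lem:rado}
Let $A$ be a set, and let a set $S_K\subseteq A$ be given for each finite
$K\subseteq A$. Then there is $S\subseteq A$ such that, for each finite
$L\subseteq A$, some finite $K\supseteq L$ satisfies $S_K\cap L=S\cap L$.
\end{lemma}

\begin{proof}
Otherwise, each $S\subseteq A$ has a finite set $L_S$ for which no such $K$
exists. The open sets $\{Z\subseteq A: Z\cap L_S=S\cap L_S\}$ cover the compact
space $\{0,1\}^A$, so finitely many of them do. Let $K$ be the union of the
corresponding sets $L_S$. Then $S_K$ lies in one of these finitely many open
sets, contrary to the choice of its $L_S$. \qed
\end{proof}

\subsection{Argumentation theoretic background}

An AF is a pair $\F=(A,\att)$, where $A$ is a set of \emph{arguments} and
$\att$ is a binary relation on $A$, read as ``attacks''. The set $A$ may have
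any cardinality, and self-attacks are allowed. For $S\subseteq A$, we write
$\F\res{S}$ for the sub-framework induced on $S$, $S^-$ for the set of
attackers of members of $S$, and $S^\oplus$ for the \emph{range} of $S$, which
consists of $S$ and all arguments attacked by members of $S$. If
$S\subseteq Y\subseteq A$, then the range of $S$ in $\F\res{Y}$ is
$S^\oplus\cap Y$. A set $U\subseteq A$ is \emph{unattacked} if
$U^-\subseteq U$. The AF is \emph{finitary} if $\{a\}^-$ is finite for every
$a\in A$.

A set is \emph{conflict-free} if there is no attack among its members, and
$\cf(\F)$ is the family of such sets. A conflict-free set is \emph{naive} if it
is $\subseteq$-maximal in $\cf(\F)$. It is \emph{stage} if its range is
$\subseteq$-maximal among the ranges of conflict-free sets. Stage sets are
naive: if $S\subsetneq T\in\cf(\F)$, then the members of $T\smallsetminus S$
lie outside $S^\oplus$, so $S^\oplus\subsetneq T^\oplus$.

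Two arguments belong to the same SCC, or \emph{component}, if each can be
reached from the other by a directed path, possibly of length zero.
Reachability partially orders the components. For $X,S\subseteq A$, put
\[
D_S(X)=\{x\in X : y\att x \text{ for some } y\in S\smallsetminus X\}.
\]

\begin{definition}[Andrews--San Mauro \cite{ASM}]\label{def:semantics}
Let $S\in\cf(\F)$. We say that $S$ is \emph{naive at} (respectively,
\emph{stage at}) a component $X$ if $S\cap X$ is naive (respectively, stage) in
$\F\res{X\smallsetminus D_S(X)}$. Then:
\begin{itemize}
\item $S\in\cfo(\F)$ iff $S$ is naive at every component of $\F$;
\item $S\in\stgo(\F)$ iff $S$ is stage at every component of $\F$.
\end{itemize}
\end{definition}

\section{The finitary case}

The two properties to be proved are the following \cite[Definition 11]{ASM}.

\begin{definition}
A semantics $\sigma$ satisfies:
\begin{itemize}
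\item \textbf{finitary existence} if $\sigma(\F)\neq\emptyset$ for every
finitary AF $\F$;
\item \textbf{finitary directionality} if
$\sigma(\F\res{U})=\{S\cap U: S\in\sigma(\F)\}$ for every finitary AF $\F$ and
every unattacked set $U$ of its arguments.
\end{itemize}
\end{definition}

We begin with existence. The order on the components may be ill-founded, so we
cannot treat them one after another, but a finite set of arguments can always
be treated in order. The work lies in showing that maximality survives the
limit. It does so because an improvement of the limit on one component can be
cut down to a finite piece, and this piece already improves one of the
approximations.

\begin{theorem}\label{thm:existence}
Every finitary AF has a \stgo{} extension.
\end{theorem}

\begin{proof}
Let $\F=(A,\att)$ be finitary. Each component is countable, since only finitely
many arguments reach a given argument by a path of a given length. Order the
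components linearly so that attacks between distinct components go from earlier
to later, and enumerate each component in order type at most $\omega$. Listing
the components in this way defines a linear order $<$ on $A$.

For each finite $K\subseteq A$, choose $S_K\in\cf(\F)$ so that
$S_K^\oplus\cap K$ is lexicographically as large as possible. Here the larger of
two distinct subsets of $K$ is the one containing the $<$-least element on which
they differ. Let $S$ be given by Lemma~\ref{lem:rado}. On any two arguments $S$
agrees with some $S_K$, so $S$ is conflict-free.

Suppose that $S$ is not stage at some component $X$. Write $D=D_S(X)$, and let
$P$ be the union of the components before $X$. Then $P$ is unattacked and
$X^-\subseteq P\cup X$. On $X\smallsetminus D$, the sets $S$ and $S\cap X$ have
the same range. So there is a conflict-free $T\subseteq X\smallsetminus D$ with
\begin{equation}\label{eq:better}
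S^\oplus\cap(X\smallsetminus D)\ \subsetneq\ T^\oplus\cap(X\smallsetminus D).
\end{equation}
Pick $a$ in the difference, and consider the finite sets
\[
I=\{x\in X: x\leq a\},\qquad J=I\cup I^-,\qquad L=J\cup J^-.
\]
Take a finite $K\supseteq L$ such that $S_K$ and $S$ agree on $L$. As $L$
contains $J$ and all attackers of $J$, we have, for $x\in J\cap X$,
\begin{equation}\label{eq:agree}
x\in S^\oplus \iff x\in S_K^\oplus,
\qquad\quad
x\in D \iff S_K\cap P \text{ attacks } x.
\end{equation}
We claim that the following set beats $S_K$ on $K$:
\[
Z=(S_K\cap P)\cup(T\cap J).
\]
First, $Z$ is conflict-free. Both parts are conflict-free, the second does not
attack the first because $P$ is unattacked, and the first does not attack the
second by \eqref{eq:agree} and $T\cap D=\emptyset$.

Next, $T^\oplus\cap I\subseteq Z^\oplus$ by the definition of $J$. Thus
$a\in Z^\oplus$, whereas $a\notin S_K^\oplus$ by \eqref{eq:agree}. Finally, each
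$x<a$ in $S_K^\oplus$ lies in $P\cup I$, and it belongs to $Z^\oplus$:
\begin{itemize}
\item if $x\in P$, then $x\in(S_K\cap P)^\oplus$, because $P$ is unattacked;
\item if $x\in I\cap D$, then $S_K\cap P$ attacks $x$, by \eqref{eq:agree};
\item if $x\in I\smallsetminus D$, then $x\in S^\oplus$ by \eqref{eq:agree}, so
$x\in T^\oplus\cap I$ by \eqref{eq:better}.
\end{itemize}
Since $a\in K$, the set $Z^\oplus\cap K$ is lexicographically larger than
$S_K^\oplus\cap K$. This contradicts the choice of $S_K$. \qed
\end{proof}

Stage sets are naive, so $\stgo(\F)\subseteq\cfo(\F)$, and the same extension
serves for both semantics.

\begin{corollary}\label{cor:existence}
Both \cfo{} and \stgo{} satisfy finitary existence.
\end{corollary}

We now turn to directionality. To continue an extension $E$ of an unattacked
set $U$, it is tempting to delete $U$ together with everything that $E$ attacks.
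However, this may split the remaining components. We delete only
$U\smallsetminus E$.

\begin{theorem}\label{thm:directionality}
Both \cfo{} and \stgo{} satisfy finitary directionality.
\end{theorem}

\begin{proof}
Let $\sigma$ be either semantics, let $\F=(A,\att)$ be finitary, and let
$U\subseteq A$ be unattacked. A path ending in $U$ lies in $U$. Hence each
component of $\F$ is contained in $U$ or disjoint from it, and those of the
first kind are exactly the components of $\F\res{U}$. For such a component $X$,
we have $D_S(X)=D_{S\cap U}(X)$. So a conflict-free set $S$ meets the condition
of Definition~\ref{def:semantics} at all components inside $U$ iff
$S\cap U\in\sigma(\F\res{U})$. In particular, $S\in\sigma(\F)$ implies
$S\cap U\in\sigma(\F\res{U})$.

Conversely, let $E\in\sigma(\F\res{U})$. The AF
$\G=\F\res{E\cup(A\smallsetminus U)}$ is finitary, so by
Corollary~\ref{cor:existence} there is $S\in\sigma(\G)$. This set is also
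conflict-free in $\F$. Since $U$ is unattacked and $E$ is conflict-free, an
argument $e\in E$ has no attackers in $\G$. Thus $\{e\}$ is a component of $\G$
with $D_S(\{e\})=\emptyset$, which forces $e\in S$. Therefore $S\cap U=E$, and
$S$ meets the condition at all components of $\F$ inside $U$. Any other
component $X$ of $\F$ is untouched by the deletion: it is a component of $\G$,
and $D_S(X)$ is the same in both frameworks. So $S$ meets the condition at $X$
as well, and $S\in\sigma(\F)$. \qed
\end{proof}

\section{Discussion}

Theorem~\ref{thm:existence}, Corollary~\ref{cor:existence}, and
Theorem~\ref{thm:directionality} recover Theorems 4--6 of \cite{ASM} in full,
with one use of compactness. In the existence proof, finitarity is needed
twice: to enumerate each component so that $I$ is finite, and to keep $J$ and
$L$ finite.

The deletion argument applies more widely. Apart from finitary existence, it
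uses two features of $\sigma$. Its extensions are the conflict-free sets $S$
meeting, at each component $X$, a condition that depends only on $\F\res{X}$,
$S\cap X$, and $D_S(X)$; and they contain every argument that has no attackers.
The transfinite semantics \textit{tfcf2} of \cite[Definitions 5 and 6]{ASM} has
both features, because its recursion only passes to sets $C\subseteq X$, for
which $D_S(C)=(D_S(X)\cap C)\cup D_{S\cap X}(C)$, and it leaves an argument
without attackers as a component by itself. So finitary existence for
\textit{tfcf2} would imply finitary directionality, and the converse is the
case $U=\emptyset$. The two questions about \textit{tfcf2} left open in
\cite{ASM} are therefore equivalent. We do not settle them here.

\end{document}
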